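\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Hd}{\mathcal{H}}
\newcommand{\Reach}{\mathcal{R}}
\newcommand{\clBall}{\bar{\mathbf{B}}}
\DeclareMathOperator{\gph}{gph}
\numberwithin{equation}{section}

\title{Local controllability and the rank of the linearization
of nonautonomous differential inclusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many dimensions the linearization of a locally controllable
system in $\R^n$ has to control. Let $k$ be the largest rank of the
linearization, over all trajectories and all initial states. For an
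inclusion which is measurable in time and integrably Lipschitz in the
state, and which is linearized by adjacent cones after convexification,
the set reachable from a point has Hausdorff dimension at most $k(k+1)$.
For a system which is $C^\infty$ in the state and the control, with a
convex control set, the bound is $2k$. Local controllability around a
point therefore forces $k>\sqrt n-\frac12$ and $k\ge n/2$, respectively.
The first estimate has the right order in every finite smoothness class.
The second is exact up to an additive constant: we construct a $C^\infty$
single-input system which steers every state to every other and has
$k\le\lceil n/2\rceil+2$. For $n\ge6$, none of its trajectories has a
controllable linearization.
\end{abstract}

\section{Introduction}

The standard way to prove local controllability is to linearize along a
trajectory and check that the linearization is controllable. When this
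test fails, one can look for another trajectory along which it succeeds.
This is Coron's return method \cite{Coron07}.

The test was extended to differential inclusions by Frankowska (see
\cite{Fr,AF}). In \cite{BM}, Bivas and Minkov prove a version at a fixed
final time for inclusions which are measurable in time and integrably
Lipschitz in the state. We study the opposite implication in their
setting. If the inclusion is locally controllable, does the test succeed
along some trajectory? If not, how much of the state space must the
linearization control?

For real-analytic systems the first question has a positive answer, by
the accessibility theory of Sussmann and Jurdjevic \cite{SJ}; see also
\cite{Sontag,Coron94}. For autonomous $C^1$ systems there are related
results under hypotheses which allow a return to the initial state.
Global controllability \cite{Su,GS}, or small-time local controllability
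with a nontangency condition \cite{Grasse}, yields controls whose endpoint
has full rank with respect to the switching times. A nonautonomous system
cannot use a time interval twice, so these arguments do not apply. Nor can
one apply Sard's theorem to the endpoint map, since that theorem fails in
infinite dimensions \cite{Kupka,Bates}.

Consider, on $I=[0,T]$, the inclusion and the control system
\begin{align}
 \dot x(t)&\in F(x(t),t), \label{incl}\\
 \dot x(t)&=f(x(t),t,u(t)),\qquad u(t)\in U, \label{sys}
\end{align}
under the following respective assumptions.
\begin{itemize}
\item[(L)] $F:\R^n\times I\rightrightarrows\R^n$ has nonempty closed
values, $F(x,\cdot)$ is measurable, and $F(\cdot,t)$ is $l(t)$-Lipschitz.
The functions $l$ and $d(0,F(0,\cdot))$ are integrable.
\item[(S)] $U\subset\R^m$ is closed and convex with nonempty interior, and
controls are bounded and measurable. The map $f$ is measurable in $t$ and
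$C^\infty$ in $(x,u)\in\R^n\times\R^m$. It is bounded on bounded sets, as
is each of its derivatives in $(x,u)$, and $|f|/(1+|x|)$ is bounded for
bounded $u$.
\end{itemize}
Let $\Reach(T,\xi)$ be the set reachable from $\xi$ at time $T$. The
\emph{rank} of a trajectory of \eqref{sys} is the dimension of the
subspace reachable from $0$ by its linearization. For \eqref{incl} we use
relaxed trajectories and adjacent tangent cones
(Definition~\ref{def:rank}). Let $k$ be the largest rank, over all
trajectories and all initial states.

Our main results are the bounds
\begin{equation}\label{intro:bounds}
 \dim_H\Reach(T,\xi)\le k(k+1)\ \text{ under (L)},\qquad
 \dim_H\Reach(T,\xi)\le 2k\ \text{ under (S)}.
\end{equation}
Thus, if a smooth system has a reachable set of positive measure, then its
linearization along some trajectory controls at least half of the
dimensions.

The fraction one half cannot be raised. For $n\ge4$ we construct a
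$C^\infty$ single-input system which steers every state to every other on
$I$, although $k\le\lceil n/2\rceil+2$. For $n\ge6$ the linear test fails
along all of its trajectories. In the class $C^r$, $1\le r<\infty$, there
are such systems with $k\le2\sqrt{(r+1)n}+1$. So the rank which
controllability guarantees is $n$ for analytic systems, $n/2+O(1)$ for
$C^\infty$ systems, and of order $\sqrt n$ for $C^r$ systems and Lipschitz
inclusions. We do not determine the additive constant in the second case,
or the multiplicative constant in the third. It is essential to let the
initial state vary: a $C^\infty$ system can have $\Reach(T,0)=\R^n$ while
all trajectories from $0$ have rank at most $3$.

The proofs use families of trajectories of maximal rank, a device which
goes back to Krener \cite{Krener} and Sussmann \cite{Su}. We apply it in
both directions of time. Just after any instant, the motion is confined by
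a family of possible futures. Just before it, the motion is confined by a
family of possible pasts, which may start at other initial states. This
reduces the problem to finite dimensions, and the two directions of time
account for the factor $2$ in \eqref{intro:bounds}. The examples adapt the
digit-by-digit constructions of singular maps due to Kupka \cite{Kupka},
Kaufman \cite{Kaufman} and Bates \cite{Bates}.

Section~2 defines the rank and collects the known facts that we use.
Section~3 proves the invariance results, and Section~4 the bounds
\eqref{intro:bounds}. Section~5 applies them to local controllability and
gives the smooth examples. The example of finite smoothness is in the
appendix.

\section{Tangent cones, ranks and flows}

A vector $v$ belongs to the adjacent cone $T^\flat_S(z)$ of a set $S$ at
$z\in S$ if $d(z+hv,S)=o(h)$ as $h\searrow0$. Put
$G=\overline{\mathrm{co}}\,F$. It satisfies (L), and its trajectories are
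called relaxed.

\begin{definition}\label{def:rank}
A variation of a relaxed trajectory $x$ is an absolutely continuous $v$
such that
\[
 (v(t),\dot v(t))\in T^\flat_{\gph G(\cdot,t)}(x(t),\dot x(t))
 \quad\text{a.e. on }I.
\]
The rank of $x$ is the largest dimension of $\{v(T):v\in V\}$, where $V$
is a linear space of variations with $v(0)=0$.

Under (S), the rank of a trajectory $x$ with control $u$ is the dimension
of the space of endpoints $v(T)$ of
\[
 \dot v=f_x(x(t),t,u(t))\,v+f_u(x(t),t,u(t))\,w,\qquad
 v(0)=0,\quad w\in L^\infty(I,\R^m).
\]
\end{definition}

No bound like \eqref{intro:bounds} holds under (L) for the smaller Clarke
cone used in \cite{BM}. Indeed, let $g:\R\to\R$ be Lipschitz, with $g'$
taking both values $\pm1$ in every interval. Let $F=\R^n$ for $t<T/2$ and
$F=\{(g(x_1),\dots,g(x_n))\}$ for $t\ge T/2$. Every point is reachable,
but for $t\ge T/2$ all Clarke tangent cones to the graph equal $\{0\}$.

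We shall use three known theorems.

\begin{theorem}[cf. Sections 9.4 and 9.7 in \cite{AF}]\label{param}
Under (L) there are $c>0$ and $f:\R^n\times I\times\R^n\to\R^n$,
measurable in $t$, such that $f(x,t,u)\in G(x,t)$, $f(x,t,u)=u$ for
$u\in G(x,t)$, and
\[
 |f(x,t,u)-f(x',t,u')|\le c\,\bigl(l(t)|x-x'|+|u-u'|\bigr).
\]
\end{theorem}

\begin{theorem}[cf. 2.10.25 in \cite{Federer}]\label{eilenberg}
Let $A\subset\R^{2N}$ be compact and $H:A\to\R^n$ Lipschitz. Then
$\int^*\Hd^N(H^{-1}(y))\,d\Hd^N(y)<\infty$. In particular,
$\{y:\Hd^N(H^{-1}(y))>0\}$ has $\sigma$-finite $\Hd^N$ measure.
\end{theorem}

\begin{theorem}[cf. 3.4.3 in \cite{Federer}]\label{sard}
A $C^\infty$ map from a smooth submanifold of $\R^N$ to $\R^n$ sends the
points where its derivative has rank at most $d$ to a set of Hausdorff
dimension at most $d$.
\end{theorem}

Under (L) we take $f$ from Theorem~\ref{param} and put
$\U=L^1(I,\R^n)$. The controls in $\U$ then produce exactly the relaxed
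trajectories. Under (S) we shall reduce to compact $U$, and then put
$\U=L^1(I,U)$. In both cases $\U$ is convex, closed under concatenation,
and separable in the $L^1$ metric.

For $a,b\in I$, in either order, let $\Phi^u_{b,a}(p)$ be the position at
time $b$ of the trajectory with control $u$ which is at $p$ at time $a$.
By Gronwall's inequality, it is continuous in all variables, and Lipschitz
in $(u,p)$ on bounded sets, uniformly in $a,b$. We fix $\xi$ and write
$x_u(t)=\Phi^u_{t,0}(\xi)$. The closed unit ball of $\R^j$ is denoted by
$\clBall^j$.

\section{Invariance results}

We start with a substitute for the constant rank theorem which is valid
for Lipschitz maps.

\begin{lemma}\label{stokes}
Let $\Gamma:[0,1]\times\clBall^j\to\R^n$ be Lipschitz, with $D\Gamma$ of
rank at most $j$ almost everywhere. Let $P:\R^n\to\R^j$ be affine, and
suppose that $|P\Gamma(\theta,s)-s|<\frac14$ for all $\theta,s$. Then for
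every $y\in\frac14\clBall^j$ there are $s,s'$ such that
$\Gamma(0,s)=\Gamma(1,s')\in P^{-1}(y)$.
\end{lemma}

\begin{proof}
If $j=0$, then $\Gamma$ is constant. Let $j\ge1$, put
$\Gamma_i=\Gamma(i,\cdot)$, and suppose that the conclusion fails at $y$.
For some $\delta\in(0,\frac14)$ the compact sets
\[
 A_i=\Gamma_i(\clBall^j)\cap P^{-1}(y+\delta\clBall^j),\qquad i=0,1,
\]
are disjoint. Take a smooth function $g$ with $g=i$ on $A_i$, and a smooth
$j$-form $\chi$ supported in $y+\delta\clBall^j$ with integral $1$. Put
$\omega=g\,P^*\chi$.

The form $\Gamma^*\omega$ vanishes near $[0,1]\times\partial\clBall^j$.
Stokes' formula extends to Lipschitz maps by mollification, and together
with the rank assumption it gives
\[
 \int\Gamma_1^*\omega-\int\Gamma_0^*\omega=\int\Gamma^*d\omega=0.
\]
But $\Gamma_0^*\omega=0$, while $\int\Gamma_1^*\omega$ is the degree of
$P\Gamma_1$ at $y$. This degree is $1$, a contradiction.
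\end{proof}

In the next definition and the two lemmas after it we assume (L).

\begin{definition}
A $j$-probe is a pair of affine maps $\clBall^j\ni s\mapsto u_s\in\U$ and
$P:\R^n\to\R^j$. It is a forward probe at $(t,p)$ if
\[
 |P\Phi^{u_s}_{T,t}(p)-s|<\tfrac14\quad\text{for all }s\in\clBall^j,
\]
and a backward probe at $(t,p)$ if this holds with $\Phi^{u_s}_{0,t}$
instead. Let $\sigma(t,p)$ and $\rho(t,p)$ be the suprema of the $j\ge0$
for which there is a forward, respectively a backward, $j$-probe at
$(t,p)$.
\end{definition}

These conditions are open in $(t,p)$ and in the probe. Hence $\sigma$ and
$\rho$ are lower semicontinuous, and probes can always be taken from one
fixed countable set. By concatenating controls we see that along every
trajectory $\sigma$ is nonincreasing and $\rho$ is nondecreasing.

\begin{lemma}\label{probe-rank}
If all relaxed trajectories have rank at most $k$, then $\sigma\le k$ and
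$\rho\le k$.
\end{lemma}

\begin{proof}
For $\rho$ it suffices, by monotonicity, to consider a backward $j$-probe
at time $T$. It is such a probe at $(T,p)$ for all $p$ in some open ball
$O$. For $z=(s,p)\in\clBall^j\times O$ put
\[
 x_z(t)=\Phi^{u_s}_{t,T}(p),\qquad g(z,t)=f(x_z(t),t,u_s(t)).
\]
The map $g$ is measurable in $t$, and Lipschitz in $z$ with an integrable
modulus. By the theorems of Rademacher and Fubini, almost every $z$ is a
point of differentiability of $g(\cdot,t)$ for almost all $t$. At such a
point, dominated convergence shows that $z\mapsto x_z(t)$ is
differentiable for every $t$, and that $v_\zeta=D_zx_z\,\zeta$ is
absolutely continuous with $\dot v_\zeta=D_zg\,\zeta$. Since
$(x_{z+h\zeta}(t),g(z+h\zeta,t))\in\gph G(\cdot,t)$, the functions
$v_\zeta$ form a linear space of variations of $x_z$.

For each $p\in O$, the image of the Lipschitz map
$s\mapsto Px_{(s,p)}(0)$ contains a ball, by Brouwer's theorem. By the
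area formula, its derivative is invertible on a set of positive measure.
We can therefore choose $z$ as above so that
\[
 v_\zeta(T)=\zeta_2,\qquad v_\zeta(0)=A\zeta_1+B\zeta_2
 \qquad\bigl(\zeta=(\zeta_1,\zeta_2)\in\R^j\times\R^n\bigr)
\]
with $A$ injective. The matrix $B$ is invertible because the flow is
bi-Lipschitz. The variations with $v_\zeta(0)=0$ end in the
$j$-dimensional space $B^{-1}A\R^j$ and fill it. Thus $j\le k$.

For $\sigma$, apply the same argument to $x_z(t)=\Phi^{u_s}_{t,0}(p)$ and
take $\zeta_2=0$.
\end{proof}

\begin{lemma}\label{leaf}
Let $a\le b$, $\sigma(a,p)\le j$, $v,w\in\U$ and
$q_\theta=\Phi^{(1-\theta)v+\theta w}_{b,a}(p)$. Let $(u_s,P)$ be a
forward $j$-probe at $(b,q_\theta)$ for every $\theta\in[0,1]$, and put
$\Theta_s=\Phi^{u_s}_{T,b}$. Then the compact set
\[
 \{s\in\clBall^j:\ q_1=\Theta_{s'}^{-1}\Theta_s(q_0)
 \text{ for some }s'\in\clBall^j\}
\]
has positive $\Hd^j$ measure. The same holds for backward probes, with
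$a\ge b$, $\rho(a,p)\le j$ and $\Theta_s=\Phi^{u_s}_{0,b}$.
\end{lemma}

\begin{proof}
The point $\Gamma(\theta,s)=\Theta_s(q_\theta)$ is reached from $(a,p)$ by
a control which is affine in $(\theta,s)$. Suppose that $D\Gamma$ had rank
$j+1$ at an interior point. Rescaling a small ball about this point, and
using a left inverse of $D\Gamma$, would give a forward $(j+1)$-probe at
$(a,p)$. This is excluded, so Lemma~\ref{stokes} applies. It shows that
the image of our set under the Lipschitz map $s\mapsto P\Theta_s(q_0)$
contains $\frac14\clBall^j$. The backward case follows by reversing time.
\end{proof}

For the rest of this section we assume (S), together with
\begin{equation}\label{normal}
 U\text{ is compact},\qquad 0\in\operatorname{int}U,\qquad f(x,t,0)=0.
\end{equation}
Given $(t,p)$ and $v\in\U$, let $y(r)=\Phi^v_{r,t}(p)$ and
\[
 \Lambda w=\int_0^tD\Phi^v_{t,r}(y(r))\,f_u(y(r),r,v(r))\,w(r)\,dr,
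 \qquad w\in L^\infty(I,\R^m).
\]
Denote the range of $\Lambda$ by $V^-(t,p,v)$. It depends only on the
restriction of $v$ to $[0,t]$. The following facts are standard.
\begin{itemize}
\item[(V1)] For fixed $w$, the vector $\Lambda w$ is continuous in
$(t,p,v)$. So the map $V^-$ and its dimension are lower semicontinuous.
\item[(V2)] The derivative of $v\mapsto\Phi^v_{0,t}(p)$ in the direction
$w$ is $-D\Phi^v_{0,t}(p)\Lambda w$.
\item[(V3)] If $a\le t$, then
$D\Phi^v_{t,a}(y(a))\,V^-(a,y(a),v)\subset V^-(t,p,v)$.
\end{itemize}

Let $t>0$. Call $v$ \emph{good} for $(t,p)$ if $\dim V^-(t,p,\cdot)$ is
constant near $v$, the values of $v$ lie in a compact subset of
$\operatorname{int}U$, and $v=0$ on a neighborhood of $[t,T]$. By (V1),
the first condition holds on an open dense subset of $L^1([0,t],U)$. Hence
good controls are dense in that space. Put
\[
 K^-(t,p)=\bigcap\{V^-(t,p,v):v\text{ is good for }(t,p)\}.
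\]

Let $\Delta=I\cap T\mathbb Q$, and fix a countable base of $\U$. For
$b\in\Delta$, an integer $j$ and a basic open set $\mathcal O$, define
\begin{equation}\label{tau}
 \tau(u)=\inf\{a\in[b,T]:\ \dim V^-(a,x_u(a),v)>j
 \text{ for some }v\in\mathcal O\},
\end{equation}
with $\inf\emptyset=T$. By (V1), these dimensions are at most $j$ whenever
$b<a\le\tau(u)$.

Reversing time gives spaces $V^+(t,p,v)$, defined by integrals over
$[t,T]$, spaces $K^+(t,p)$ for $t<T$, and mirror images of the functions
\eqref{tau}. The rank of a trajectory $x$ with control $u$ equals both
$\dim V^-(T,x(T),u)$ and $\dim V^+(0,x(0),u)$. Let $\mathcal T$ be the
countable set of functions $\U\to I$ which consists of the constants in
$\Delta$, the functions \eqref{tau} and their mirror images.

The next lemma provides smooth first integrals on one side of a given
instant.

\begin{lemma}\label{integral}
Let $u\in\U$, $t>0$ and $p=x_u(t)$, and let $v$ be good for $(t,p)$. There
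are $\delta\in(0,t)$, a function $\tau\in\mathcal T$ with $\tau(u)\ge t$,
and a $C^\infty$ map $\pi$ on a neighborhood of $p$, such that
$\ker D\pi(p)=V^-(t,p,v)$ and
\begin{equation}\label{first-int}
 \pi\bigl(\Phi^w_{c,a}(x_{u'}(a))\bigr)=\pi(x_{u'}(a))
\end{equation}
whenever $\|u'-u\|_1<\delta$, $w\in\U$ and
$t-\delta\le c\le a\le\min\{t+\delta,\tau(u')\}$.
\end{lemma}

\begin{proof}
Let $j=\dim V^-(t,p,v)$. Choose $\varepsilon>0$ so that this dimension is
the same for all controls within $2\varepsilon$ of $v$ in $L^1([0,t],U)$.
Take a basic open set $\mathcal O$ which contains $v$ and lies within
$\varepsilon$ of it. Take $b\in\Delta$ with
$0<(t-b)\operatorname{diam}U<\varepsilon$, and define $\tau$ by
\eqref{tau}.

Let $a\in[b,t]$ and $v'\in\mathcal O$. The control equal to $v'$ on
$[0,a]$ and to $u$ on $[a,t]$ is within $2\varepsilon$ of $v$. By (V3),
$\dim V^-(a,x_u(a),v')\le j$. Hence $\tau(u)\ge t$.

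Choose bounded $w_1,\dots,w_j$, vanishing on a neighborhood of $[t,T]$,
such that the vectors $\Lambda w_i$ form a basis of $V^-(t,p,v)$. Put
$v_s=v+\sum s_iw_i$ and $\Psi_s=\Phi^{v_s}_{0,t}$. The map
$(s,q)\mapsto\Psi_s(q)$ is $C^\infty$. By (V2), its derivative $A$ in $s$
at $(0,p)$ is injective, with range $D\Psi_0(p)V^-(t,p,v)$.

Multiply the $w_i$ by a small number. Then $v_s\in\mathcal O$ for all
$s\in\clBall^j$, and there are an affine map $P$ with $P\Psi_0(p)=0$ and
an open ball $O$ about $p$ with the following property: for $q\in O$, the
map $s\mapsto P\Psi_s(q)-s$ and its derivative have norm less than
$\frac14$ on $\clBall^j$. The equation $P\Psi_s(q)=0$ thus has a unique
solution $s(q)\in\clBall^j$, which is smooth in $q$. Define
\[
 \pi(q)=\Psi_{s(q)}(q),\qquad q\in O.
\]
The derivative $D\pi(p)$ is $D\Psi_0(p)$ followed by the projection onto
$\ker DP$ along the range of $A$. So its kernel is $V^-(t,p,v)$.

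Now take $\delta<t-b$ so small that $v_s=0$ on $[t-\delta,T]$ and that,
for all data in the statement and all $(\theta,s)\in[0,1]\times\clBall^j$,
\[
 v_{\theta,s}:=v_s+\theta w\mathbf 1_{[c,a]}\in\mathcal O,\qquad
 q_\theta:=\Phi^{\theta w}_{c,a}(x_{u'}(a))\in O.
\]
This is possible because $U$ is compact. The zero control does not move
the state, so $q_0=x_{u'}(a)$ and
\[
 \Gamma(\theta,s):=\Psi_s(q_\theta)=\Phi^{v_{\theta,s}}_{0,a}(x_{u'}(a)).
\]
Since $b<a\le\tau(u')$, property (V2) shows that $D\Gamma$ has rank at
most $j$. Lemma~\ref{stokes} with $y=0$ gives $\pi(q_0)=\pi(q_1)$, which
is \eqref{first-int}.
\end{proof}

\section{Main results}

We first treat Lipschitz inclusions.

\begin{theorem}\label{thm:lip}
Assume (L), and suppose that every relaxed trajectory, from any initial
state, has rank at most $k$. Then for every $\xi$ the relaxed reachable
set, and hence $\Reach(T,\xi)$, has $\sigma$-finite $\Hd^{k(k+1)}$
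measure.
\end{theorem}

\begin{proof}
Let $x=x_u$, and write $\sigma(t)=\sigma(t,x(t))$ and
$\rho(t)=\rho(t,x(t))$. These functions are monotone and lower
semicontinuous, with values in $\{0,\dots,k\}$ by Lemma~\ref{probe-rank}.
So $\sigma$ is right-continuous and $\rho$ is left-continuous.

Put $t_0=0$. If $t_{i-1}<T$, let
$t^*=\sup\{t:\sigma(t)=\sigma(t_{i-1})\}$, which exceeds $t_{i-1}$. Choose
a rational $b_i\in(t_{i-1},t^*)$ with $\rho(b_i)=\rho(t^*)$, and put
$t_i=\max\{t:\rho(t)=\rho(t^*)\}$. Then $\sigma$ has a constant value
$\sigma_i$ on $[t_{i-1},b_i]$, and $\rho$ has a constant value $\rho_i$ on
$[b_i,t_i]$.

If $t_i<T$, then $\sigma_{i+1}\le\sigma(t^*)<\sigma_i$ and
$\rho_{i+1}>\rho_i$. The construction therefore stops with some $t_\nu=T$,
and
\[
 N:=\sum_{i=1}^{\nu}(\sigma_i+\rho_i)\le 2(0+1+\dots+k)=k(k+1).
\]

From our countable set of probes, choose a forward $\sigma_i$-probe and a
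backward $\rho_i$-probe at $(b_i,x(b_i))$. Denote their flows from $b_i$
to $T$ and from $b_i$ to $0$ by $\Theta^i_s$ and $\Psi^i_r$. Choose
$\bar u$ from a fixed countable dense subset of $\U$, and put
\[
 p_i=\Phi^{\bar u}_{b_i,t_{i-1}}(x(t_{i-1})),\qquad
 p_i'=\Phi^{\bar u}_{b_i,t_i}(x(t_i)).
\]
If $\bar u$ is close enough to $u$, then Lemma~\ref{leaf} applies to the
segment joining them, on each of the $2\nu$ intervals. It gives
\[
 x(b_i)=(\Theta^i_{s_i'})^{-1}\Theta^i_{s_i}(p_i),\qquad
 p_i'=(\Psi^i_{r_i'})^{-1}\Psi^i_{r_i}(x(b_i))
\]
for all $s_i$ and $r_i$ in sets of positive measure, with suitable $s_i'$
and $r_i'$. Moreover,
\[
 p_1=\Phi^{\bar u}_{b_1,0}(\xi),\qquad
 p_{i+1}=\Phi^{\bar u}_{b_{i+1},b_i}(p_i'),\qquad
 x(T)=\Phi^{\bar u}_{T,b_\nu}(p_\nu').
\]

Composing these formulas defines a Lipschitz map $H$ of the variables
$(s_i,r_i,s_i',r_i')_{i\le\nu}$, on a product of balls in $\R^{2N}$. The
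projection of $H^{-1}(x(T))$ to the $N$ unprimed coordinates contains a
product of sets of positive measure. Thus $\Hd^N(H^{-1}(x(T)))>0$.

The map $H$ depends only on $\xi$, $\bar u$, the times $b_i$ and the
probes. It does not involve the times $t_i$. So only countably many maps
$H$ occur as $u$ varies, and Theorem~\ref{eilenberg} finishes the proof.
\end{proof}

For smooth systems the bound is linear. Under (S), let $k^+(\xi)$ be the
largest rank of a trajectory with $x(0)=\xi$, and let $k^-(y)$ be the
largest rank of a trajectory with $x(T)=y$.

\begin{theorem}\label{thm:smooth}
Assume (S). For every $\xi$ and every integer $q\ge0$,
\[
 \dim_H\{y\in\Reach(T,\xi):k^-(y)\le q\}\le k^+(\xi)+q.
\]
In particular, $k^+(\xi)+k^-(y)\ge n$ for Lebesgue almost every
$y\in\Reach(T,\xi)$. If all trajectories, from all initial states, have
rank at most $k$, then $\dim_H\Reach(T,\xi)\le2k$.
\end{theorem}

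We may assume \eqref{normal}. Indeed, translate $U$ so that
$0\in\operatorname{int}U$. Controls are bounded and Hausdorff dimension is
countably stable, so it suffices to treat the intersections of $U$ with
large closed balls. Finally, pass to the coordinates $\Phi^0_{0,t}(x)$.
This preserves ranks, dimensions, the local bounds on $f$ and the
properties of the flows.

Give $\U$ the \emph{fine topology}, generated by its $L^1$-open sets and
the sets
\[
 \{u:\tau(u)<\tau'(u)\},\qquad\{u:\tau(u)=\tau'(u)\}
 \qquad(\tau,\tau'\in\mathcal T).
\]
It has a countable base. Comparison with the constants in $\Delta$ shows
that each $\tau\in\mathcal T$ is finely continuous. Hence so is the map
$X_\tau(u)=x_u(\tau(u))$. For a finite set $S\subset\mathcal T$ write
$X_S=(X_\tau)_{\tau\in S}$.

Let $N^S_u$ be the space of differentials at $X_S(u)$ of the germs of
$C^\infty$ functions $\varphi$ for which $\varphi\circ X_S$ is constant on
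a fine neighborhood of $u$. The union $N_u=\bigcup_SN^S_u$ is a linear
space of finitely supported covectors on $(\R^n)^{\mathcal T}$. Call a
family $\eta=(\eta_\tau)_{\tau\in\mathcal T}$ \emph{tangent at $u$} if
$N_u$ annihilates it. Put
\[
 E_u=\{\eta_T:\eta\text{ is tangent at }u\}\subset\R^n,
\]
where the index $T$ denotes the constant function. Finally, with $x=x_u$,
put
\[
 Y(t)=D\Phi^u_{t,T}(x(T)),\qquad
 W^\pm_u=\sum_tY(t)^{-1}K^\pm(t,x(t)),
\]
the sums being over $t<T$ for $K^+$ and over $t>0$ for $K^-$.

Theorem~\ref{thm:smooth} follows at once from the next three propositions.
The first uses a stratification of the kind familiar from proofs of the
Morse--Sard theorem.

\begin{prop}
For every integer $d\ge0$, the set $\{x_u(T):\dim E_u\le d\}$ has
Hausdorff dimension at most $d$.
\end{prop}

\begin{proof}
Regard the covectors in $E_u^\perp$ as supported at the index $T$. They
annihilate all tangent families. Since $(\R^n)^{\mathcal T}$ is the full
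algebraic dual of the space of finitely supported covectors, they belong
to $N_u$. So $E_u^\perp\subset N^S_u$ for some finite $S$ containing $T$.
It therefore suffices to treat each of the countably many sets
\[
 Z=\{u:\ \dim E_u\le d,\ E_u^\perp\subset N^S_u,\ \dim N^S_u=e\}.
\]

Let $u\in Z$. Choose $\varphi_1,\dots,\varphi_e$ as in the definition of
$N^S_u$, with independent differentials. Near $X_S(u)$ their common level
set is a smooth submanifold $\Sigma$, and it contains $X_S(u')$ for all
$u'$ in a finely open neighborhood $\mathcal O$ of $u$.

If $u'\in\mathcal O\cap Z$, then the differentials of the $\varphi_i$ at
$X_S(u')$ are independent and lie in $N^S_{u'}$. So they span it. As
$E_{u'}^\perp\subset N^S_{u'}$, the projection of $\Sigma$ to the
coordinate with index $T$ has rank at most $d$ at $X_S(u')$. By
Theorem~\ref{sard}, the endpoints $x_{u'}(T)$ with
$u'\in\mathcal O\cap Z$ form a set of dimension at most $d$. Countably
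many such neighborhoods cover $Z$.
\end{proof}

\begin{prop}
For every $u\in\U$ we have $E_u\subset W^-_u+W^+_u$.
\end{prop}

\begin{proof}
Let $\eta$ be tangent at $u$. If $\tau(u)=\tau'(u)$, then
$X_\tau=X_{\tau'}$ on a fine neighborhood of $u$, and so
$\eta_\tau=\eta_{\tau'}$. We may thus regard $\eta$ as a function on the
set $J=\{\tau(u):\tau\in\mathcal T\}$, which contains $\Delta$. Put
$\hat\eta(a)=Y(a)^{-1}\eta(a)$. We show that $\hat\eta$ is constant on
$\Delta$ modulo $W^-_u+W^+_u$.

Fix $t\in(0,T]$ and put
\[
 \Delta_\varepsilon=
 \begin{cases}
 \Delta\cap[t-\varepsilon,t], & t\in J,\\
 \Delta\cap[t-\varepsilon,t+\varepsilon], & t\notin J.
 \end{cases}
\]
The affine hulls of the sets $\hat\eta(\Delta_\varepsilon)$ are nested. So
for all small $\varepsilon$ they equal one affine subspace $A$.

Let $v$ be good for $(t,x(t))$, and take $\delta,\tau,\pi$ from
Lemma~\ref{integral}. If $t\notin J$, then $\tau(u)>t$, and we decrease
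$\delta$ so that $t+\delta<\tau(u)$. In both cases, each
$a\in\Delta_\delta$ satisfies $a\le\tau(u')$ for $u'$ in a fine
neighborhood of $u$. Let $c\le a$ be in $\Delta_\delta$. Applying
\eqref{first-int} with $w=u$ and with $w=u'$, we get
\[
 \pi\bigl(\Phi^u_{c,a}(X_a(u'))\bigr)=\pi(X_a(u'))=\pi(X_c(u'))
\]
on a fine neighborhood of $u$. Put $\Pi(c)=D\pi(x(c))Y(c)$. Since $\eta$
is tangent, these identities give
\[
 \Pi(c)\hat\eta(a)=\Pi(a)\hat\eta(a)=\Pi(c)\hat\eta(c).
\]
The common value $\kappa$ therefore does not depend on $a$ or $c$. For
$c<t$, the map $\Pi(c)$ equals $\kappa$ on $\hat\eta(\Delta_{t-c})$, and
hence on $A$. The matrix $\Pi(c)$ is continuous in $c$, so letting
$c\nearrow t$ gives
\[
 \Pi(t)A=\{\kappa\}.
\]

Suppose in addition that $t=\tau'(u)\in J$. On a fine neighborhood of $u$
we have $\tau'\le\tau$, and $\tau'$ is close to $t$. Fix $c<t$ in
$\Delta_\delta$ and apply \eqref{first-int} with $a=\tau'(u')$ and $w=u'$.
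This gives $\pi\circ X_{\tau'}=\pi\circ X_c$ near $u$, whence
$\Pi(t)\hat\eta(t)=\kappa$.

Now $\ker\Pi(t)=Y(t)^{-1}V^-(t,x(t),v)$. The good control $v$ was
arbitrary, and $A$ does not depend on it. Hence $A-A\subset W^-_u$, and
$A-\hat\eta(t)\subset W^-_u$ if $t\in J$. For $t\in J$ with $t<T$, the
time-reversed argument gives $\hat\eta(a)-\hat\eta(t)\in W^+_u$ for all
$a\in\Delta$ in a right neighborhood of $t$.

As $0,T\in J$, we have shown that every point of $I$ has a neighborhood on
which $\hat\eta|_\Delta$ is constant modulo $W^-_u+W^+_u$. Since $I$ is
connected and $\Delta$ is dense, the constant is the same throughout.
Finally, $X_0\equiv\xi$ gives $\hat\eta(0)=0$, and $\hat\eta(T)=\eta_T$.
\end{proof}

\begin{prop}
For every $u\in\U$ we have $\dim W^-_u\le k^-(x_u(T))$ and
$\dim W^+_u\le k^+(\xi)$.
\end{prop}

\begin{proof}
For $t>0$, let $\mathcal L(t)$ be the set of limits, in a Grassmannian, of
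sequences
\[
 Y(t)^{-1}V^-(t,x(t),v_i),
\]
where the $v_i$ are good for $(t,x(t))$ and tend to $u$ in $L^1([0,t],U)$.
This set is nonempty, and each of its members contains
$Y(t)^{-1}K^-(t,x(t))$.

We claim that for $t<t'$ every $L\in\mathcal L(t)$ is contained in some
$L'\in\mathcal L(t')$. Take controls $v_i$ which define $L$, and replace
them by $u$ on $[t,t']$. By (V3),
\[
 Y(t)^{-1}V^-(t,x(t),v_i)\subset Y(t')^{-1}V^-(t',x(t'),v_i).
\]
By (V1) and density, there is a control $v_i'$, good for $(t',x(t'))$ and
within $1/i$ of $v_i$ in $L^1([0,t'],U)$, such that every unit vector of
the right-hand space is within $1/i$ of $Y(t')^{-1}V^-(t',x(t'),v_i')$.
A subsequence of the latter spaces converges to the required $L'$.

The space $W^-_u$ is already the sum over finitely many times
$t_1<\dots<t_N=T$. Applying the claim successively, we find a member of
$\mathcal L(T)$ which contains $W^-_u$. Its dimension is the rank of a
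trajectory ending at $x(T)$. This proves the first inequality. The second
follows by reversing time.
\end{proof}

\section{Application to local controllability}

As in \cite{BM}, a system is \emph{locally controllable around} a closed
set $M$, at time $T$ from $\xi$, if
$0\in\operatorname{int}(\Reach(T,\xi)-M)$.

\begin{corollary}\label{cor}
Suppose that \eqref{incl} or \eqref{sys} is locally controllable around a
closed set $M$ of packing dimension $\mu$. Under (L), some relaxed
trajectory has rank $k$ with $k(k+1)\ge n-\mu$. Under (S), some trajectory
has rank at least $(n-\mu)/2$. If $M$ is a point, these ranks exceed
$\sqrt n-\frac12$ and are at least $n/2$, respectively. The trajectory
need not start at $\xi$.
\end{corollary}

\begin{proof}
A Lipschitz image of $\Reach(T,\xi)\times M$ has interior points. By the
product inequality for dimensions (Theorem~8.10 in \cite{Mattila}),
$n\le\dim_H\Reach(T,\xi)+\mu$. Now apply Theorems~\ref{thm:lip}
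and~\ref{thm:smooth}.
\end{proof}

To see how sharp these bounds are, we use systems with a single input,
\begin{equation}\label{single}
 \dot x=f(x,t)+u\,b(t),\qquad u\in\R,
\end{equation}
where $f$ is $C^1$, $f_x$ is bounded and $b$ is $C^\infty$. The map
$F=f+\R b$ satisfies (L). Its graphs are $C^1$ manifolds, so the Clarke,
adjacent and classical linearizations reach the same subspace. We call
\eqref{single} \emph{completely controllable} if a bounded control steers
any given state at time $0$ to any given state at time $T$.

\begin{theorem}\label{thm:ex}
Let $n\ge4$. There are systems of the form \eqref{single} with the
following properties.
\begin{enumerate}
\item[(a)] The system is $C^\infty$, $\Reach(T,0)=\R^n$, and every
trajectory starting at $0$ has rank at most $3$.
\item[(b)] The system is $C^\infty$ and completely controllable, and every
trajectory has rank at most $\lceil n/2\rceil+2$.
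\item[(c)] For a given integer $r\ge1$, the system is $C^r$ and completely
controllable, and every trajectory has rank at most $2\sqrt{(r+1)n}+1$.
\end{enumerate}
\end{theorem}

Part (c) is proved in the appendix. The time interval is immaterial, since
it can be rescaled. For (a) and (b) we build a system on $[0,1]$ with
state $(\alpha,\beta,z)\in\R\times\R\times\R^d$. At stage $j$, the
variable $\alpha$ selects a digit which is added to $z$. An ambiguous
selection lowers $\beta$, and this switches off all later stages.

For $j\ge0$ let $I_j=[\frac12-\frac1{j+2},\frac12-\frac1{j+3}]$. Let
$\theta^1_j,\theta^2_j,\theta^3_j\ge0$ be rescaled copies of one smooth
bump function, with integral $1$, supported inside the first, second and
last third of $I_j$. Let $\vartheta^1,\vartheta^2$ be such functions
supported in $(\frac12,\frac34)$ and $(\frac34,1)$. Put
\[
 \mu_j=e^{-j^{1/4}},\qquad\lambda_j=e^{-j^{1/3}},\qquad a_j=e^{-j^{1/2}}.
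\]
For $j\ge1$ put $g_j=2^{-\lceil j/d\rceil}e_{i(j)}\in\R^d$, where
$i(j)\in\{1,\dots,d\}$ and $i(j)\equiv j\pmod d$.

We also fix four smooth functions on $\R$, whose derivatives of each
positive order are bounded.
\begin{itemize}
\item $\psi$ is nonnegative and $1$-periodic. It vanishes on $\Z$ and
equals $1$ at distance at least $\frac14$ from $\Z$.
\item $c$ is bounded and constant on each $[i-\frac14,i+\frac14]$,
$i\in\Z$, with $c(i)=i$ for $i=0,\pm1$.
\item $c_0$ has values in $\R^d$ and is constant on the same intervals,
with $c_0(0)=0$ and $c_0(\Z)=\Z^d$. It is obtained by interpolating a walk
with unit steps through all lattice points.
\item $h$ equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$.
\end{itemize}
For $j\ge1$, the function
$h_j(\beta)=h\bigl((\beta+a_{j-1})/(a_{j-1}-a_j)\bigr)$ equals $0$ for
$\beta\le-a_{j-1}$ and $1$ for $\beta\ge-a_j$. The system is
\begin{equation}\label{half}
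\begin{aligned}
 \dot\alpha&=u\,\vartheta^1(t)+u\sum_{j\ge0}\mu_j\theta^1_j(t),\\
 \dot\beta&=u\,\vartheta^2(t)
   -\sum_{j\ge0}a_j\theta^3_j(t)\,\psi(\alpha/\lambda_j),\\
 \dot z&=\theta^2_0(t)\,c_0(\alpha)
   +\sum_{j\ge1}\theta^2_j(t)\,c(\alpha/\lambda_j)\,h_j(\beta)\,g_j .
\end{aligned}
\end{equation}

\begin{lemma}\label{halflemma}
System \eqref{half} is a $C^\infty$ system of the form \eqref{single}.
\begin{enumerate}
\item[(i)] From any state $(0,0,z)$ at time $0$, bounded controls reach
every state at time $1$. The sup norm of the control can be made to tend
to $0$ as the target tends to the initial state.
\item[(ii)] For every trajectory with $\beta(0)\le0$ there is a
one-dimensional subspace $\ell\subset\R^d$ such that all solutions of the
linearized system satisfy $\delta z(1)-\delta z(0)\in\ell$.
\end{enumerate}
\end{lemma}

\begin{proof}
Each derivative of $\theta^i_j$ is bounded by a power of $j+2$, and
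$a_{j-1}-a_j\ge a_j/(2\sqrt j)$. For every $N$, the three sequences
\[
 j^N\mu_j,\qquad j^N\lambda_j^{-N}a_j,\qquad
 j^N\lambda_j^{-N}a_j^{-N}|g_j|
\]
are summable. So the series in \eqref{half} converge uniformly with all
derivatives, and $f_x$ is bounded.

(i) Take $\varepsilon_0\in\Z$ and $\varepsilon_j\in\{0,\pm1\}$ for
$j\ge1$. Put $u=\varepsilon_0$ on $I_0$, and
\[
 u=(\varepsilon_j\lambda_j-\varepsilon_{j-1}\lambda_{j-1})/\mu_j
 \quad\text{on }I_j,\ j\ge1.
\]
These values tend to $0$. On the last two thirds of $I_j$ we have
$\alpha=\varepsilon_j\lambda_j$. So $\beta$ stays equal to $0$ on
$[0,\frac12]$, and the increment of $z$ is
$c_0(\varepsilon_0)+\sum_{j\ge1}\varepsilon_jg_j$. By binary expansion,
this can be any vector of $\R^d$. For a small increment, only digits with
large $j$ are nonzero, so the control is small. At time $\frac12$ we have
$\alpha=\beta=0$. Constant controls on the supports of $\vartheta^1$ and
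$\vartheta^2$ then give $\alpha$ and $\beta$ their final values.

(ii) On the middle third of $I_j$, the variables $\alpha$ and $\beta$ have
constant values $\alpha_j$ and $\beta_j$. Call stage $j$ \emph{active} if
the coefficient of $\theta^2_j$ in the equation for $z$ has a nonzero
derivative at $(\alpha_j,\beta_j)$. Only active stages change $\delta z$.
Each of them changes it along one line, spanned by $c_0'(\alpha_0)$ or by
$g_j$. It remains to show that at most one stage is active.

The function $\beta$ is nonincreasing and nonpositive on $[0,\frac12]$.
Let stage $j$ be active. One possibility is that $\alpha_j/\lambda_j$ is
at distance at least $\frac14$ from $\Z$. Then $\beta$ drops by $a_j$ on
the last third of $I_j$. The other is that $j\ge1$ and
$h_j'(\beta_j)\ne0$. Then $\beta_j<-a_j$. In both cases, for all $i>j$ we
have $\beta_i\le-a_j\le-a_{i-1}$. So $h_i(\beta_i)=h_i'(\beta_i)=0$, and
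stage $i$ is not active.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ex}(a) and (b)]
Part (a) is Lemma~\ref{halflemma} with $d=n-2$.

For (b), write $n-2=d^-+d^+$ with $1\le d^-\le d^+=\lceil n/2\rceil-1$. We
use the time interval $[-1,1]$ and the state $(\alpha,\beta,z^-,z^+)$,
where $z^\pm\in\R^{d^\pm}$. For $t\ge0$, the variable $z^-$ is constant
and $(\alpha,\beta,z^+)$ solves \eqref{half} with $d=d^+$. For $t\le0$,
the variable $z^+$ is constant and
\[
 s\mapsto\bigl(\alpha(-s),\,-\beta(-s),\,z^-(-s)\bigr)
\]
solves \eqref{half} with $d=d^-$ and the control $u(-s)$. The right-hand
sides vanish near $t=0$, so this is a $C^\infty$ system of the form
\eqref{single}.

Given an initial and a final state, consider the state $(0,0,z^-,z^+)$ at
time $0$, with $z^-$ taken from the final state and $z^+$ from the initial
one. Lemma~\ref{halflemma}(i), applied in both directions of time, joins
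it to both. So the system is completely controllable.

Now take any trajectory, and consider its linearization with zero initial
value. If $\beta(0)\le0$, then Lemma~\ref{halflemma}(ii) confines
$\delta z^+(1)$ to a line, and the rank is at most $d^-+3$. If
$\beta(0)\ge0$, the lemma applies to the reversed half and confines
$\delta z^-(1)=\delta z^-(0)-\delta z^-(-1)$ to a line. Then the rank is
at most $d^++3$. In both cases it is at most $\lceil n/2\rceil+2$.
\end{proof}

By Corollary~\ref{cor} and Theorem~\ref{thm:ex}(b), the rank which local
controllability around a point guarantees under (S) lies between
$\lceil n/2\rceil$ and $\lceil n/2\rceil+2$. We finish with two further
properties of the example.

\begin{corollary}
Let $n\ge6$, and let \eqref{single} be the system constructed for
Theorem~\ref{thm:ex}(b), rescaled to $[0,T]$.
\begin{enumerate}
\item[(i)] The inclusion $\dot x\in f(x,t)+[-1,1]\,b(t)$ has the
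trajectory $x\equiv0$ and is locally controllable around $\{0\}$ from $0$.
Along no trajectory does its Clarke or adjacent linearization reach $\R^n$
from $0$.
\item[(ii)] From every initial state, the piecewise constant controls of
\eqref{single} reach a set of Lebesgue measure zero at time $T$.
\end{enumerate}
\end{corollary}

\begin{proof}
We have $f(0,t)=0$, and by Lemma~\ref{halflemma}(i) small targets are
reached by small controls. The tangent cones to the graph of $f+[-1,1]b$
lie in the tangent spaces of the graph of $f+\R b$. Since
$\lceil n/2\rceil+2<n$, this proves (i).

For a fixed number of switchings, the endpoint is a smooth function of the
values $u_i$ and the switching times $t_i$. Its derivatives in the $u_i$
lie in the reachable subspace of the linearization. Its derivative in
$t_i$ is a multiple of $D\Phi^u_{T,t_i}(x(t_i))\,b(t_i)$, which lies in
the same subspace because $b$ is continuous. Theorem~\ref{sard} gives
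(ii).
\end{proof}

\appendix
\section{The example of finite smoothness}

The following lemma is Kaufman's construction \cite{Kaufman}, with the
dimensions adjusted to the smoothness.

\begin{lemma}\label{kaufman}
Let $r,d\ge1$ and $m=(r+1)d$. There is a Lipschitz $C^r$ surjection
$\Xi:\R^m\to\R^d$ whose derivative has rank at most $1$ everywhere.
\end{lemma}

\begin{proof}
Put $Q=[-\frac14,\frac14]^m$ and $\gamma=2^{-r-1}$, and choose
$\lambda\in(\gamma^{1/r},\frac12)$. The interior of $Q$ contains $2^m$
disjoint cubes $S_i(Q)$, where the $S_i$ are homotheties of ratio
$\lambda$. Take smooth functions $\chi_i$ with disjoint supports in the
interior of $Q$, such that $\chi_i=1$ near $S_i(Q)$. Let $y_i$ run through
the $2^m$ points of $\gamma\{0,\dots,\gamma^{-1}-1\}^d$. Define
\[
 \Xi_0=\sum_i\chi_iy_i,\qquad
 \Xi_{j+1}=\gamma\sum_i\Xi_j\circ S_i^{-1},\qquad
 \Xi_*=\sum_{j\ge0}\Xi_j .
\]
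The $C^r$ norm of $\Xi_j$ is $O((\gamma\lambda^{-r})^j)$, so $\Xi_*$ is
$C^r$. The map $\Xi_j$ is supported in the cubes of generation $j$, and it
is locally constant near those of generation $j+1$. Hence at each point at
most one $D\Xi_j$ is nonzero, and that one has rank $1$. At the
intersections of nested cubes, $\Xi_*$ takes all the values
$\sum_j\gamma^jy_{i_j}$, which fill $[0,1]^d$. With $c_0$ as in Section~5,
the map
\[
 \Xi(\alpha)=c_0(\alpha_1)+\sum_{i\in\Z}\Xi_*(\alpha-ie_1)
\]
has the required properties.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ex}(c)]
If $n\le4(r+1)$, the bound exceeds $n$, and any completely controllable
system $\dot x=u\,b(t)$ will do. Otherwise put
\[
 d=\bigl\lceil\sqrt{n/(r+1)}\,\bigr\rceil,\qquad m=(r+1)d<n,\qquad
 N=\lceil(n-m)/d\rceil .
\]
Write the state as $(\alpha,z^1,\dots,z^N)$, where $\alpha\in\R^m$ and
each block $z^i$ has at most $d$ coordinates. Let $\Xi^i$ consist of the
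corresponding number of components of the map in Lemma~\ref{kaufman}.

Divide $I$ into $2N+1$ consecutive intervals. On the odd-numbered ones,
let $f=0$, and let $b$ consist of $m$ disjoint bumps, one in each
coordinate direction of $\alpha$. There $\alpha$ can be moved to any
value. On the interval with number $2i$, let $b=0$ and
$\dot z^i=\theta_i(t)\,\Xi^i(\alpha)$, where $\theta_i$ is a bump with
integral $1$, and keep the other variables constant.

The system is completely controllable because each $\Xi^i$ is onto. Along
any trajectory, $\alpha$ is constant on the interval with number $2i$. So
$\delta z^i(T)$ lies in the range of $D\Xi^i$ at a single point, which has
dimension at most $1$. The rank is therefore at most
\[
 m+N\le(r+1)d+\frac nd-r\le2\sqrt{(r+1)n}+1. \qedhere
\]
\end{proof}

\end{document}
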